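# Sharp Exponents for Approximating Linear Embeddings of Point Sets into Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well the best linear embedding of a point set into a fixed dimension can be approximated in polynomial time. Fix $q\ge k\ge1$ and $\eta,\tau>0$, and let $\alpha=1/\max\{q/2,\,q-k\}$. First, we prove that it is NP-hard to embed $n$ Euclidean points linearly into $\mathbb R^q$ with multiplicative distortion $n^{\alpha-\eta}$. This holds even if some orthonormal projection onto $\mathbb R^k$ shrinks all distances by a common factor, up to $1+\tau$. Second, we show that a Gaussian map into $\mathbb R^q$ comes within a factor $O(n^\alpha\log n)$ of the best embedding into $\mathbb R^k$. Thus $\alpha$ is the exact exponent unless NP $\subseteq$ BPP, and it changes form at $q=2k$. Grant, Hegde and Indyk gave efficient, nearly isometric embeddings for the case where the common factor is close to 1. Our results show that their guarantees do not extend to rescaled projections.**

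## I. Introduction

A linear embedding replaces each point of a dataset by a few linear measurements. We consider a set $P$ of $n$ points in $\mathbb R^d$ and maps $f:P\to\mathbb R^k$, with the Euclidean norm on both sides. The (multiplicative) *distortion* of $f$ is

$$\Delta(f)=\max_{p\ne p'}\frac{\|f(p)-f(p')\|}{\|p-p'\|}\Big/\min_{p\ne p'}\frac{\|f(p)-f(p')\|}{\|p-p'\|},\tag{1}$$

and it is infinite if two points have the same image. Let $\Delta_{lin}(k)$ be the least distortion of a linear map into $\mathbb R^k$, and $\Delta_{any}(k)$ that of an arbitrary map. We call the differences $p-p'$ *secants*.

Random projections [2] ignore the data. Grant, Hegde and Indyk [1] asked whether one can do better by examining it, and gave two algorithms. Suppose that some orthonormal projection onto $\mathbb R^k$ retains a $1-\epsilon$ fraction of the squared length of every secant. Their semidefinite algorithm finds a projection onto $\mathbb R^{2k}$ that retains a $1-2\epsilon$ fraction. Their exhaustive search finds a linear map into $\mathbb R^k$ with relative error $\epsilon+\delta$ on squared lengths, in polynomial time for fixed $k$ and $\delta$.

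Both algorithms compete with *unscaled* projections, whereas a Johnson–Lindenstrauss embedding is a projection multiplied by a scalar. Can the guarantees of [1] be improved so as to compete with rescaled projections, or with all linear maps? We show that they cannot, and we find the exponent of the loss for every fixed number of extra dimensions.

### A. Our Contributions

Throughout, $k$ is the dimension of the benchmark and $q\ge k$ is the dimension of the output. Both are fixed, and implicit constants and the degrees of polynomial running times may depend on them. Let

$$\alpha=\begin{cases}2/q,& k\le q\le 2k,\\ 1/(q-k),& q\ge 2k.\end{cases}$$

- For all fixed $\eta,\tau>0$, it is NP-hard to distinguish point sets that have an orthonormal projection onto $\mathbb R^k$ of distortion at most $1+\tau$ from those with $\Delta_{lin}(q)>n^{\alpha-\eta}$ (Theorem 5.1). Under the Exponential Time Hypothesis, the loss $n^\eta$ can be reduced to a polylogarithmic factor (Theorem 5.2).
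- With probability at least $4/5$, a Gaussian map into $\mathbb R^q$ has distortion $O(n^\alpha\log n)\,\Delta_{any}(k)$ (Theorem 2.1). Hence the exponent in our lower bound is the best possible.
- Unconditionally, there are point sets with $\Delta_{any}(k)\le1+\tau$ and $\Delta_{lin}(q)=\Omega((n/\log^2n)^\alpha)$ (Theorem 3.1).
- If only the lengths of $n$ given vectors must be preserved, as in the formulation of [1], the corresponding exponent is $1/q$ (Theorem 5.3).

The change at $q=2k$ reflects the count behind Whitney's embedding theorem: the secants of a $k$-dimensional set depend on $2k$ parameters. The main difficulty is that a reduction cannot choose the secants of a point set one at a time. They must be numerous and well spread, yet in the satisfiable case a single projection must preserve all of them.

### B. Applications

- *Learned measurement matrices*: Methods such as NuMax [3] look for a matrix with few rows that preserves all secants of a training set. Unless NP $\subseteq$ BPP, no polynomial-time method with a fixed number of rows can guarantee a better exponent than a Gaussian matrix.
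- *Linear visualization*: Under the same assumption, the best achievable approximation ratio is $n^{1\pm o(1)}$ for linear views in the plane ($k=q=2$). In three dimensions it is $n^{2/3\pm o(1)}$.

### C. Prior Work

The unscaled problem of [1] is closely related to the outer radii of point sets, and it has an $O(\log n)$-approximation [4]. Sheth, Garg and Dasgupta [5] gave a further algorithm for it. For general linear maps, Larsen and Nelson [6] proved optimal worst-case dimension bounds. These concern the existence of embeddings rather than the cost of finding one.

In fixed dimension, the bound $O(n^{2/q}\sqrt{\log n})$ for random projections is due to Matoušek [7]; see [8] for a semidefinite version. Our improvement for $q>2k$ is a short combination of that argument with well-separated pairs [9].

The closest hardness results concern *non-linear* embeddings of *general* metrics. They give factors of roughly $n^{1/12}$ for the line [10] and $n^{1/(22q-10)-\eta}$ for $q\ge2$ [11]. Low-rank positive semidefinite completion is also hard, even with extra rank and small additive error [12, 13]. We are not aware of published polynomial-factor hardness for linear embeddings of Euclidean point sets.

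Our reduction uses Khot's smooth Label Cover [14]. We encode its constraints as a linear subspace, following Guruswami, Raghavendra, Saket and Wu [15] (see also [16]).

## II. Random Projections

We begin with the upper bound.

**Theorem 2.1:** Let $P\subset\mathbb R^d$ have $n\ge2$ points, and let $G$ be a $q\times d$ matrix of independent standard Gaussians. With probability at least $4/5$,
$$\Delta(G)=O(n^\alpha\log n)\,\Delta_{any}(k).$$

*Proof:* Let $V$ be the set of normalized secants, so that $|V|\le n^2$. For a unit vector $v$ we have $\Pr[\|Gv\|\le r]\le r^q$. We also have $\Pr[\|Gv\|>L]\le1/(20n^2)$ for some $L=O(\sqrt{\log n})$. A union bound with $r=(10n^2)^{-1/q}$ gives $\Delta(G)\le L/r$, which settles the case $q\le2k$.

Let $q>2k$ and $\Delta=\Delta_{any}(k)$. Take $f:P\to\mathbb R^k$ with
$$\|p-p'\|\le\|f(p)-f(p')\|\le\Delta\|p-p'\|.$$
By [9], for every $s\ge1$ there are $O(s^kn)$ pairs $(A,B)$ of subsets of $f(P)$ with two properties. Any two distinct points lie on opposite sides of some pair, and $A$ and $B$ have diameter at most $\operatorname{dist}(A,B)/s$.

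Take $s=4\Delta/\rho$, with $\rho\le1$ chosen below, and fix representatives $f(p_0)\in A$ and $f(p_0')\in B$. If $f(p)\in A$ and $f(p')\in B$, then $\|p-p_0\|$ and $\|p'-p_0'\|$ are at most $\rho\|p_0-p_0'\|/4$. The two normalized secants therefore differ by at most $\rho$. Thus each $v\in V$ is within $\rho$ of a designated member $v_0$ of a set $V_0\subseteq V$ of size $O(n\Delta^k\rho^{-k})$.

With probability at least $9/10$, every $v\in V$ satisfies $\|Gv\|\le L$ and $\|G(v-v_0)\|\le L\rho$. The probability that $\|Gv_0\|\le2L\rho$ for some $v_0\in V_0$ is $O(n\Delta^kL^q\rho^{q-k})$. This is at most $1/10$ for some $\rho$ with
$$1/\rho=O\big((n\Delta^kL^q)^{1/(q-k)}\big).$$
Outside these failure events, $L\rho\le\|Gv\|\le L$ on $V$, so $\Delta(G)\le1/\rho$. Finally, $k/(q-k)\le1$ and $q/(q-k)\le2$. ∎

## III. Tilted Grids

Next, we build nearly $k$-dimensional point sets that have a secant very close to the kernel of a given map.

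Fix an integer $D>q$ and a rational $\tau\in(0,1]$, and put
$$\beta=\frac{\tau}{20},\qquad\kappa=\frac{\beta}{20k},\qquad\delta=\frac{\kappa}{200kD}.$$
Implicit constants may depend on these quantities. A *frame* is a $D\times k$ matrix $H$ whose columns have norm at most $2\sqrt D$. We write $h=He_1$ for its first column.

For an integer $\ell\ge1$, let $X=\{0,\delta/\ell,\dots,(\ell-1)\delta/\ell\}^k$. Take vectors $g_0,\dots,g_{2k}\in\mathbb R^D$ of norm at most $\kappa$, and form the matrices $G_1=(g_1,\dots,g_k)$ and $G_2=(g_{k+1},\dots,g_{2k})$. The corresponding *block* has $2\ell^k$ points, each with a *reference position* in $\mathbb R^k$. For every $x\in X$ it contains

- the point $a(x)=(H+G_1)x$, with reference position $x$;
- the point $b(x)=h+g_0+(H+G_2)x$, with reference position $e_1+x$.

The differences $b(x')-a(x)$ are the *long secants* of the block. Their reference lengths lie in $[1/2,2]$.

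If $z,z'$ are points of a block with reference positions $r,r'$, then
$$\|r\|\le2,\qquad\|z-Hr\|\le2\kappa,\qquad\|z-z'-H(r-r')\|\le4k\kappa\|r-r'\|.\tag{2}$$
For the last bound, the error is $G_i(r-r')$ when both points lie in the same grid. Otherwise its norm is at most $\kappa(1+2k\delta)\le2\kappa$, while $\|r-r'\|\ge1/2$.

**Lemma 1:** Let $H$ be a frame and $1/\rho$ a sufficiently large integer. Suppose that $\ell\rho\le1$ and $\ell^{2k}\rho^q\le1$. Then there is a family of $O(\ell^{-2k}\rho^{-q}\log^2(1/\rho))$ blocks with the following property. For every linear $A:\mathbb R^D\to\mathbb R^q$ with $\operatorname{dist}(h,\ker A)\le\delta$, the family has long secants $v,v'$ such that
$$\|Av\|\le O(\rho)\,\|Av'\|.$$
For a fixed rational $H$, the family can be computed deterministically in time $\rho^{-O(1)}$.

*Proof:* Call a $q\times D$ matrix $M$ *admissible* if $\|MM^T-I\|_F\le1/2$ and $\|Mh\|\le2\delta$. The singular values of such a matrix lie in $[1/2,2]$.

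*A random block.* Fix an admissible $M$, and draw $g_0,\dots,g_{2k}$ independently and uniformly from the ball of radius $\kappa$. The density of each $Mg_i$ is $O(1)$ everywhere and $\Omega(1)$ on the ball of radius $\kappa/4$, uniformly in $M$. Write
$$M(b(x')-a(x))=F(x,x')+Mg_0.$$
The function $F$ does not depend on $g_0$, and
$$\|F(x,x')\|\le2\delta+4k\delta(2\sqrt D+1)\le\kappa/8.$$

The values of $F$ at two distinct arguments differ by
$$\frac\delta\ell\sum_{i=1}^{2k}\nu_iMg_i+c_\nu,$$
where $\nu\in\mathbb Z^{2k}$ satisfies $1\le\|\nu\|_\infty\le\ell$, and $c_\nu$ is a non-random vector determined by $\nu$. Suppose that $\|\nu\|_\infty=m$, and condition on all the $g_i$ except one with $|\nu_i|=m$. The difference then has norm at most $2\rho_0$ with probability $O((\rho_0\ell/m)^q)$.

There are $O(m^{2k-1})$ vectors $\nu$ with $\|\nu\|_\infty=m$. The probability that two values of $F$ lie within $2\rho_0$ of each other is therefore at most
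$$O\big((\rho_0/\rho)^q\big)\sum_{m=1}^{\ell}\frac1m\cdot m^{2k}\Big(\frac{\rho\ell}m\Big)^q.\tag{3}$$
The factor $m^{2k}(\rho\ell/m)^q$ is monotone in $m$. By our two hypotheses, it is at most 1 at $m=1$ and at $m=\ell$. Hence (3) is at most $1/2$ for $\rho_0=c\rho/\log^{1/q}(1/\rho)$, where $c$ is a small constant. We may also assume $\rho_0\le\min\{\rho,\kappa/8\}$.

When no two values are this close, the $\ell^{2k}$ balls of radius $\rho_0$ around the points $-F(x,x')$ are disjoint. They all lie in the ball of radius $\kappa/4$. Since $g_0$ is independent of them, with probability at least
$$\gamma=\Omega\big(\ell^{2k}\rho^q/\log(1/\rho)\big)$$
some long secant satisfies $\|Mv\|\le\rho$.

*Derandomization.* Round each coordinate of each $g_i$ toward zero, to a multiple of $\rho$. This moves every long secant by at most $2\sqrt D\rho$. Say that a block *catches* $M$ if it has a long secant with $\|Mv\|\le(1+4\sqrt D)\rho$. The rounded block catches any given admissible matrix with probability at least $\gamma$, and its distribution does not depend on the matrix.

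There are $\rho^{-O(1)}$ rounded blocks, and $\rho^{-O(1)}$ admissible matrices with entries in $\rho\mathbb Z$. By averaging, for any set of these matrices some rounded block catches a $\gamma$ fraction of it. Greedy selection therefore catches them all with $O(\gamma^{-1}\log(1/\rho))$ blocks. We add $D+1$ further blocks, with $G_1=G_2=0$ and $g_0\in\{0,\kappa e_1,\dots,\kappa e_D\}$.

*The two secants.* Given $A$, choose a subspace $K\subseteq\ker A$ of dimension $D-q$ with $\operatorname{dist}(h,K)\le\delta$. Let $M$ have orthonormal rows and kernel $K$. For small $\rho$, rounding its entries to $\rho\mathbb Z$ gives an admissible matrix, and some block catches that matrix. Long secants have norm $O(1)$, so some long secant $v$ has $\operatorname{dist}(v,K)=\|Mv\|=O(\rho)$. Thus $\|Av\|\le O(\rho)\|A\|$.

The added blocks have the long secants $h$ and $h+\kappa e_j$ for all $j$. One of these, $v'$, satisfies $\|Av'\|\ge\kappa\|A\|/(2\sqrt D)$. ∎

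Unless stated otherwise, we take $\ell=\lfloor\rho^{-\min\{1,\,q/(2k)\}}\rfloor$, which meets both hypotheses. Each block then has $\Omega(\rho^{-1/2})$ points, and the number of points in the whole family is
$$O\big(\ell^{-k}\rho^{-q}\log^2(1/\rho)\big)=O\big(\rho^{-1/\alpha}\log^2(1/\rho)\big).\tag{4}$$

To combine blocks, we space them along a line.

**Lemma 2:** Number some blocks $s=1,2,\dots$. Give each of their points an image $\psi$ in a Euclidean space, with $\|\psi\|\le3$. Suppose that, within each block, distances between images are $1\pm\beta$ times those between the reference positions $r$. Let $e$ be a unit vector. Then all distances between the points $\psi+(s/\kappa)e$ are $1\pm\beta$ times those between the points $r+(s/\kappa)e_1$.

*Proof:* Only pairs from different blocks $s\ne s'$ need checking. With $m=|s-s'|/\kappa$, the two distances are $m\pm6$ and $m\pm4$. They differ by at most 10, and the second is at least $1/(2\kappa)$. The relative error is thus at most $20\kappa\le\beta$. ∎

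These lemmas already show that no choice of linear map can improve the exponent in Theorem 2.1.

**Theorem 3.1:** For fixed $q\ge k\ge1$ and $\tau>0$, there are arbitrarily large $n$ and $n$-point sets in $\mathbb R^{q+1}$ with $\Delta_{any}(k)\le1+\tau$ and $\Delta_{lin}(q)=\Omega((n/\log^2n)^\alpha)$.

*Proof:* We may assume that $\tau\le1$ is rational. Let $D=q+1$. Take finitely many frames with orthonormal columns whose first columns form a $\delta$-net of the unit sphere. Apply Lemma 1 to each frame, and translate the $s$-th block by $(s/\kappa)e_1$. By (2) and Lemma 2, the resulting set has $\Delta_{any}(k)\le(1+\beta)/(1-\beta)\le1+\tau$.

Every linear map into $\mathbb R^q$ has a unit vector in its kernel, so Lemma 1 applies to one of the frames. Since long secants have length $\Theta(1)$, the map has distortion $\Omega(1/\rho)$. The claim follows from (4) and $n=\Omega(\rho^{-1/2})$. ∎

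## IV. Label Cover

In Theorem 3.1, a dimension count forced the kernel to pass near a frame. We now obtain the same effect from the unsatisfiability of a constraint system.

A Label Cover instance consists of a bipartite graph on $U\cup W$ with no isolated vertices, a distribution on its edges, and a map $\pi_e:[R]\to[R']$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to the label of $w$. The *value* of the instance is the largest probability with which a labeling satisfies a random edge. For every fixed $\zeta>0$, it is NP-hard to distinguish value 1 from value less than $\zeta$, with alphabets of constant size [17, 18].

Let $\theta=\kappa/q$, $\zeta=\theta/(4q)$ and $m=\lceil4/\theta\rceil$. Following Khot [14], we may also assume *smoothness*: for every $u\in U$ and all labels $i\ne i'$,
$$\Pr_{e\mid u}[\pi_e(i)=\pi_e(i')]\le1/m.\tag{5}$$

We recall the transformation that achieves this. A new left vertex is an $m$-tuple of independently drawn old ones, and its label is an $m$-tuple of old labels. To draw a neighbor, choose a coordinate uniformly, record it, and follow a random old edge in that coordinate. The new constraint applies the old map there and the identity elsewhere.

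Two labels that differ in coordinate $c$ can collide only if $c$ is chosen, which gives (5). Value 1 is preserved. The value does not increase, because fixing the chosen coordinate and the other vertices leaves a copy of the old instance. The new alphabets have constant size, and we may assume $R\ge2^m>q$.

**Lemma 3:** Suppose that the instance satisfies (5) and has value less than $\zeta$. Let $y_{u,i},y_{w,j}\in\mathbb R^q$ satisfy
$$y_{w,j}=\sum_{i\in\pi_e^{-1}(j)}y_{u,i}\qquad\text{for all edges }e=(u,w)\text{ and all }j.\tag{6}$$
Then there are $u\in U$ and $t\in\mathbb R^R$ with $1-\kappa\le|t_i|\le1+\kappa$ for all $i$, such that $\sum_it_iy_{u,i}=0$.

*Proof:* Call an index $i$ *$\theta$-heavy* in a finite family $(y_i)$ if there is a direction $a$ with
$$|\langle a,y_i\rangle|>\theta S(a),\qquad\text{where }S(a)=\sum_{i'}|\langle a,y_{i'}\rangle|.$$
This notion is invariant under invertible linear maps. We therefore need no control over the size or conditioning of the vectors at different vertices.

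A family in $\mathbb R^q$ has at most $q/\theta$ heavy indices. This is the standard bound on total $\ell_1$ sensitivity [19], and we include its proof. The function $S$ is a norm on the span of the family. Take an Auerbach basis $a_1,\dots,a_{q'}$ for this norm, where $q'\le q$. Then $S(a_c)=1$ for all $c$, and each coefficient of a vector $a$ in this basis has absolute value at most $S(a)$. A heavy index thus has $\sum_c|\langle a_c,y_i\rangle|>\theta$, and these quantities sum to $q'$ over all $i$.

Suppose that every $u\in U$ has a $\theta$-heavy index $i_u$. Fix $u$ and a direction $a$ that witnesses this. For a random edge $e=(u,w)$, smoothness gives
$$\mathbb E\sum_{i\ne i_u:\ \pi_e(i)=\pi_e(i_u)}|\langle a,y_{u,i}\rangle|\le S(a)/m.$$
By Markov's inequality, the sum is at most $\theta S(a)/2$ with probability at least $1/2$. In that case, (6) gives
$$|\langle a,y_{w,\pi_e(i_u)}\rangle|>\frac\theta2S(a)\ge\frac\theta2\sum_j|\langle a,y_{w,j}\rangle|,$$
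so $\pi_e(i_u)$ is $(\theta/2)$-heavy at $w$.

Label each $u$ by $i_u$, and each $w$ by a uniformly random $(\theta/2)$-heavy index if it has one. In expectation this labeling satisfies at least a $\frac12\cdot\frac\theta{2q}=\zeta$ fraction of the edges, which is a contradiction.

Hence some $u$ has no $\theta$-heavy index. Write $y_i=y_{u,i}$, and let $Z=\{\sum_ic_iy_i:|c_i|\le1\}$. The support function of $Z$ is $S$, so every $y_i$ lies in $\theta Z$.

We finish with the rounding argument of Bárány and Grinberg [20]. A vertex of the nonempty polytope $\{c\in[-1,1]^R:\sum_ic_iy_i=0\}$ has at most $q$ coordinates other than $\pm1$. Rounding these to the nearest sign gives $\sigma\in\{\pm1\}^R$ with $\sum_i\sigma_iy_i\in q\theta Z=\kappa Z$. Thus $\sum_i\sigma_iy_i=\sum_ic_i'y_i$ for some $c'$ with all $|c_i'|\le\kappa$. Take $t=\sigma-c'$. ∎

## V. Hardness of Approximation

We now combine the two constructions. The reduction is deterministic. It either outputs a point set or correctly declares its input unsatisfiable.

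**Theorem 5.1:** Fix $q\ge k\ge1$ and $\eta,\tau>0$. Given $n$ points with rational coordinates, it is NP-hard to distinguish the following cases.

- YES: Some orthonormal projection $\Phi$ onto $\mathbb R^k$ has $\Delta(\Phi)\le1+\tau$ and shrinks no distance by more than a factor $n^\eta$.
- NO: $\Delta_{lin}(q)>n^{\alpha-\eta}$.

*Proof:* We may assume that $\eta<\alpha$ and that $\tau\le1$ is rational. This fixes $\beta$ and $\kappa$, which do not depend on $D$. Take a Label Cover instance of size $N$ as in Section IV. Set $D=Rk$, which fixes $\delta$, and identify $\mathbb R^D$ with the $R\times k$ matrices. Points will be matrices, with the Frobenius norm.

*The points.* Let $\mathcal I$ be the set of vertex–label pairs, so that $|\mathcal I|=O(N)$. Let $E\subseteq\mathbb R^{\mathcal I}$ be the subspace of scalar solutions of (6), and let $\Pi$ be the orthogonal projector onto $E$. This is a rational matrix. For $u\in U$ and $z\in\mathbb R^{R\times k}$, define $J_uz\in\mathbb R^{\mathcal I\times k}$ by placing $z$ in the rows of $u$, filling the other rows with zeros, and multiplying on the left by $\Pi$.

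Let $\mathcal T$ be a finite rational $\delta$-net inside the set $\{t\in\mathbb R^R:1-\kappa\le|t_i|\le1+\kappa\}$. Each $t\in\mathcal T$ defines a frame $H_t$ by $H_tr=tr^T$. For every $u\in U$ and $t\in\mathcal T$, take a copy of the family that Lemma 1 gives for $H_t$. Number all these blocks $s=1,2,\dots$, and fix any $u_0\in U$.

Consider a point $z$ with reference position $r$ in the $s$-th block, which belongs to the vertex $u$. We associate with it
$$p=J_uz+\frac s\kappa J_{u_0}(\mathbf 1e_1^T),\qquad\varphi=r+\frac s\kappa e_1.$$
The positions $\varphi$ are distinct. By (4), the number $n$ of points satisfies
$$\Omega(\rho^{-1/2})\le n\le O\big(N\rho^{-1/\alpha}\log^2(1/\rho)\big).\tag{7}$$

For each pair of points, let $\omega=(p-p')/\|\varphi-\varphi'\|$. There is a constant $C\ge1$ with $\|\omega\|\le C$ for all pairs. Within a block, this follows from (2) and $\|J_u\|\le1$. Between blocks, the numerator has norm $O(|s-s'|)$ and the denominator is at least $|s-s'|/(2\kappa)$.

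Suppose that a labeling satisfies every edge, and let $\chi\in\{0,1\}^{\mathcal I}$ be its indicator vector. Then $\chi\in E$, so $\chi^TJ_uz$ is the row of $z$ indexed by the label of $u$. By (2), this row has norm at most 3. Within a block, distances between these rows are $1\pm(\kappa+4k\kappa)$ times the reference distances. Also, $\chi^TJ_{u_0}(\mathbf 1e_1^T)=e_1^T$. Lemma 2 now gives
$$\|\chi^T\omega\|=1\pm\beta\quad\text{for all }\omega.\tag{8}$$

*The Euclidean structure.* The distances $\|p-p'\|$ need not resemble $\|\varphi-\varphi'\|$. We correct this by choosing a new inner product with a semidefinite program. Let $\mu=\beta/(3C^2)$, and consider the symmetric $\mathcal I\times\mathcal I$ matrices $Q$ with
$$\mu I\preceq Q\preceq(|\mathcal I|+1)I,\qquad(1-2\beta)^2\le\operatorname{tr}(\omega^TQ\omega)\le(1+2\beta)^2\ \text{ for all }\omega.\tag{9}$$
If the instance is satisfiable, then (8) shows that every $Q$ within operator norm $\mu$ of $\chi\chi^T+2\mu I$ is feasible. In polynomial time, the ellipsoid method [21] either finds a rational feasible $Q$ or shows that the feasible set contains no such ball. In the second case we declare the instance unsatisfiable.

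In the first case, take a Cholesky factorization of $Q$ and approximate the square roots of its pivots by rationals. This gives an invertible rational matrix $B$ with $(1-\beta/2)Q\preceq B^TB\preceq(1+\beta/2)Q$. Then $\|B^{-1}\|=O(1)$, and
$$\|Bp-Bp'\|=(1\pm3\beta)\|\varphi-\varphi'\|\quad\text{for all pairs.}\tag{10}$$
The output consists of the $n$ points $Bp$.

*Completeness.* Let $\lambda=\|B^{-T}\chi\|=O(\sqrt N)$ and $\xi=B^{-T}\chi/\lambda$. Since $\xi$ is a unit vector, $\Phi(Y)=\xi^TY$ is an orthonormal projection of $\mathbb R^{\mathcal I\times k}$ onto $\mathbb R^k$. We have $\lambda\Phi(Bp)=\chi^Tp$. By (8) and (10),
$$\Delta(\Phi)\le\frac{(1+\beta)(1+3\beta)}{(1-\beta)(1-3\beta)}\le1+\tau,$$
and $\Phi$ shrinks distances by a factor $O(\sqrt N)$ at most.

*Soundness.* Suppose that the value is less than $\zeta$, and let $A:\mathbb R^{\mathcal I\times k}\to\mathbb R^q$ be linear. Put
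$$A_u(z)=A(BJ_uz),\qquad y_\iota=A(B\Pi e_\iota e_1^T)\quad\text{for }\iota\in\mathcal I.$$
The projector $\Pi$ annihilates each constraint vector $e_{w,j}-\sum_{i\in\pi_e^{-1}(j)}e_{u,i}$. Hence the vectors $y_\iota$ satisfy (6), and Lemma 3 gives $u$ and $t$ with $A_u(te_1^T)=0$.

For the nearest $t'\in\mathcal T$, the first column of $H_{t'}$ is within $\delta$ of $\ker A_u$. By Lemma 1, the blocks of $u$ contain long secants $v,v'$ with $\|A_uv\|\le O(\rho)\|A_uv'\|$. The vectors $BJ_uv$ and $BJ_uv'$ are secants of the output, and they have length $\Theta(1)$ by (10). Therefore
$$\Delta_{lin}(q)=\Omega(1/\rho).\tag{11}$$

*Parameters.* The reduction takes time polynomial in $N$ and $1/\rho$. Set $1/\rho=N^c$ for an integer $c>\max\{1,\alpha^2\}/\eta$. By (7), $n^{\alpha-\eta}=o(1/\rho)$ and $\sqrt N=o(n^\eta)$. Both cases of the theorem therefore hold for large $N$. ∎

In particular, a polynomial-time algorithm that always returns a linear map into $\mathbb R^q$ with distortion at most $n^{\alpha-2\eta}\Delta_{lin}(k)$ would imply P = NP. A randomized one would imply NP $\subseteq$ BPP.

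A smaller $\rho$ narrows the gap further. The Exponential Time Hypothesis (ETH) [22] rules out deciding 3SAT on $m$ variables in time $2^{o(m)}$.

**Theorem 5.2:** Assume ETH, and fix $q\ge k\ge1$ and $\tau>0$. There is a constant $C'$ such that no deterministic polynomial-time algorithm distinguishes the following cases.

- YES: Some orthonormal projection onto $\mathbb R^k$ has distortion at most $1+\tau$ and shrinks no distance by more than a factor $\log^{C'}n$.
- NO: $\Delta_{lin}(q)>n^\alpha/\log^{C'}n$.

*Proof:* Start from a formula on $m$ variables, so that $N=m^{O(1)}$, and set $1/\rho=2^{\lceil\sqrt m\rceil}$. By (7), $\log n=\Theta(\sqrt m)$, and so $N=\log^{O(1)}n$. The two cases follow from $\lambda=O(\sqrt N)$, (7) and (11). A polynomial-time algorithm that distinguishes them would decide the formula in time $2^{O(\sqrt m)}$. ∎

Finally, consider an arbitrary set $V$ of $n$ nonzero vectors. We define the distortion of a linear map as in (1), with $V$ in place of the secants.

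**Theorem 5.3:** Fix $q\ge1$ and $\eta,\tau>0$. For sets of $n$ vectors, it is NP-hard to distinguish $\Delta_{lin}(1)\le1+\tau$ from $\Delta_{lin}(q)>n^{1/q-\eta}$. For every set of $n\ge2$ vectors, a Gaussian map into $\mathbb R^q$ has distortion $O(n^{1/q}\sqrt{\log n})$ with probability at least $4/5$.

*Proof:* Run the reduction with $k=1$ and $\ell=1$, and output only the vectors $BJ_uv$ for the long secants $v$. By Lemma 1, there are $O(N\rho^{-q}\log^2(1/\rho))$ of them. Completeness passes to this subset of the secants, and the proof of (11) used only long secants. Take $1/\rho$ to be a large power of $N$. The upper bound is the first paragraph of the proof of Theorem 2.1, with $n$ in place of $n^2$. ∎
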